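# How Sparse Can a Patrol Be? A Limit Law for Sparse Commitments on Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

In experiments on patrolling games, a mixture of very few routes often secures 90% of the Nash value. We determine how the required number of routes grows on the $L\times L$ grid. Both players may start anywhere and wait or move at unit speed for $T$ steps, and the patroller earns 1 if the routes share an edge of the time-expanded graph. Suppose that $L\to\infty$, $T/L^2\to\infty$ and $\ln T=o(L)$. We prove that the Nash value tends to 1, while the value of the best commitment to $k\sim\kappa L\ln(L/\ln T)$ routes tends to $e^{-2/\kappa}$. For polynomial horizons in this range, 90% of the Nash value therefore takes $(18.98\ldots+o(1))L\ln L$ routes. Uniform probabilities attain the limit. If capture means sharing a vertex, the constant 2 becomes 1. We also find the exact sparse values on every connected graph for sufficiently long horizons. No complexity assumptions are used.

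## 1 Introduction

A randomized patrol is easier to understand and carry out when it uses few routes. With this motivation, Afiouni, Černý, Ling and Kroer (2025) study *$k$-sparse commitments*, in which one player mixes over at most $k$ actions. They compute such commitments with mixed integer linear programs (MILPs), and their main application is pursuit-evasion on a campus path network. In many of their instances three routes already give 90% of the Nash value, and freely chosen probabilities clearly outperform uniform ones. Their MILP for large action spaces contains $k$ copies of the route variables, so the required $k$ also governs the size of the program.

In this paper, we ask how far these findings extend to large networks. We give a sharp asymptotic answer for the square grid, which limits every algorithm regardless of its running time.

Two lines of work bear on the question. The first concerns small supports. Althöfer (1994) and Lipton and Young (1994) show by sampling that $O(\epsilon^{-2}\log m)$ actions approximate the value within $\epsilon$ when payoffs are bounded and the opponent has $m$ actions. McCarthy et al. (2018) study $k$-uniform strategies in security games, Behnezhad et al. (2019) study bounded supports in Blotto games, and Krever et al. (2025) analyze sparse commitments in random games. The second line concerns searchers whose routes are known to the evader (Dumitrescu, Suzuki and Żyliński 2008). Brass et al. (2009) and Berger et al. (2009) show that an evader on the $L\times L$ grid can avoid any $\lfloor L/2\rfloor$ such searchers. Adams, Gibson and Pfaffinger (2020) treat other graphs. For the horizons of our main theorem, these results place the required support between $\Omega(L)$ and $O(T)$.

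The work closest to ours is that of Brass et al. and Berger et al. We borrow their idea of applying an isoperimetric inequality when half of the grid has been cleared. Their evader avoids every searcher. Ours faces many more routes than can all be avoided, and must keep the number of *distinct* routes it meets small over the entire horizon.

Our contributions are the following. First, we determine the limiting curve of value against support size on the grid, including its constant, when $T/L^2\to\infty$ and $\ln T=o(L)$. Second, we treat horizons on both sides of this range, and find that the required support first rises and then falls as $T$ grows. Finally, we show that grids are the worst case, up to a constant factor, among connected bounded-degree planar graphs on $N$ vertices with polynomial horizons $T\ge N^3$.

## 2 Preliminaries

**Patrolling games.** We use the layered graph model of Černý et al. (2024) with unit rewards. Let $G$ be a finite connected graph with a loop at each vertex, which represents waiting. A *route* of length $T$ is a walk $p=(p_0,\dots,p_T)$ with arbitrary starting vertex. Player 1 (the patroller) and Player 2 (the evader) each choose a route. The game is zero-sum, with $A_{pp'}=1$ if $p$ and $p'$ *meet* at some step $t\in\{1,\dots,T\}$ and $A_{pp'}=0$ otherwise. We consider three capture rules, each with a constant $\gamma$.

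| Rule | $p$ and $p'$ meet at step $t$ if | $\gamma$ |
|---|---|---|
| arc | $(p_{t-1},p_t)=(p'_{t-1},p'_t)$ | 2 |
| edge | $\{p_{t-1},p_t\}=\{p'_{t-1},p'_t\}$ | 1 |
| vertex | $p_t=p'_t$ | 1 |

Afiouni et al. declare capture when the paths have an edge in common. For edges of the time-expanded graph this is the arc rule, and if direction is ignored it is the edge rule. Černý et al. use the vertex rule in their experiments. All our statements hold for each of the three rules. *The grid* is the graph on $\{0,\dots,L-1\}^2$ with nearest-neighbor edges and loops.

**Sparse commitments.** For mixed strategies $x$ of Player 1, let
$$v_k^*=\max_{|\mathrm{supp}(x)|\le k}\ \min_{p'}\ \sum_p x(p)A_{pp'} .$$
We write $v^*$ for the Nash value. We write $\bar v_k^*$ for the best value of a *$k$-uniform* strategy, that is, a uniform choice from a list of $k$ routes with repetitions allowed. Thus $\bar v_k^*\le v_k^*\le v^*$. For $0<\alpha<1$, let $k_\alpha$ be the least $k$ with $v_k^*\ge\alpha v^*$.

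**Sweeps.** A *sweep* of size $q$ is a list of $q$ routes of a common length such that every route of that length meets one of them. Its *round length* is that length plus the diameter of $G$. Let $c(G)$ be the least size of a sweep of any length.

**Remark.** On large grids $v_1^*=0$, so $v_k^*/v^*$ is the normalized utility plotted by Afiouni et al.

## 3 Structure of Sparse Patrols and the Limits of Small Supports

Our main result identifies the scale of the required support and the whole utility curve at that scale. Proofs are in the Appendix.

**Theorem 1 (limit law).** *Consider the grid as $L\to\infty$, with $T/L^2\to\infty$ and $\ln T=o(L)$. Put $\Lambda=\ln(L/\ln T)$. Then $v^*\to1$. If $k/(L\Lambda)\to\kappa\in(0,\infty)$, then*
$$v_k^*\to e^{-\gamma/\kappa}\qquad\text{and}\qquad \bar v_k^*\to e^{-\gamma/\kappa}.$$
*Consequently, for every fixed $\alpha\in(0,1)$,*
$$k_\alpha=\Big(\frac{\gamma}{\ln(1/\alpha)}+o(1)\Big)L\Lambda .$$

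In this range any $o(L\Lambda)$ routes earn a vanishing fraction of the Nash value. Some lower bound on $T$ is necessary, because an evader who waits at a random vertex ensures $v^*\le T/L^2$.

The theorem bears on two further findings of Afiouni et al. The advantage of free probabilities over uniform ones disappears in this limit. The failure of diminishing returns, which they prove for a specially built matrix, persists: the curve $e^{-\gamma/\kappa}$ is strictly convex for $\kappa<\gamma/2$.

One might expect a constant multiple of $c(G)$ routes to be enough. This does become true for very long horizons.

**Proposition 2 (long horizons).** *Let $G$ be connected and $c=c(G)$. For all $k$ and $T$,*
$$v_k^*\le\max\{0,\,1-(c-1)/k\},$$
*with equality once $T$ is sufficiently large in terms of $G$ and $k$. On the grid, $c=(\gamma+o(1))L$, and if $T\ge e^{3L}$ then $k_\alpha=(\gamma/(1-\alpha)+o(1))L$ for every fixed $\alpha\in(0,1)$.*

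By Theorem 1, the horizon $e^{3L}$ cannot be replaced by $e^{o(L)}$. For short horizons we determine the order of magnitude needed for a small constant fraction of the Nash value.

**Proposition 3 (short horizons).** *There are absolute constants $C,\alpha_0>0$ with the following property. On the grid with $L$ large and $CL\le T\le L^2$, we have $v^*=\Theta(T/L^2)$ and, for every fixed $\alpha\in(0,\alpha_0]$,*
$$k_\alpha=\Theta\Big(\frac{L\ln L}{\ln(2L^2/T)}\Big).$$

For such $\alpha$, the required support rises from order $L$ at linear horizons to order $L\ln L$ at quadratic ones, and returns to order $L$ at exponential ones.

**Proposition 4 (planar networks).** *Fix $\alpha\in(0,1)$ and $\Delta$. On every connected planar graph with $N$ vertices and maximum degree at most $\Delta$, if $N$ is large and $T\ge N^3$, then $\bar v_k^*\ge\alpha$ for some $k=O(\sqrt N\ln N)$.*

Theorem 1 shows that grids attain this order for every polynomial horizon $T\ge N^3$.

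## 4 Finding Good Patrols and Escapes

The results above follow from two constructions for the patroller and one for the evader.

**(i) Sweeping quickly with few routes.** A barrier across the grid takes $\gamma L$ routes. A small reserve can advance it one block at a time.

**Proposition 5.** *For every integer $1\le b\le L$, the grid has a sweep of size at most $\gamma L+O(b)$ and round length $O(L^2/b)$, with absolute implied constants.*

**(ii) Reshuffling roles between sweeps.** The patroller repeats a sweep many times. In each repetition every role is played by $\mu$ routes of the support, and the assignment changes between repetitions.

**Proposition 6.** *Suppose that $G$ has a sweep of size $q$ and round length at most $\tau$. Let $\mu\ge1$ be an integer and $0<\rho<1$. Put $k=\mu q$, $n=\lfloor T/\tau\rfloor$, $\beta=q\rho^\mu$ and $\xi=2e\beta/\rho$. Then $\bar v_k^*>\rho$ under either of these conditions:*

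*(a) $(e/\rho)^{\rho k}\beta^n<1$, which holds in particular if $e^k\beta^n<1$;*

*(b) $\mu\ge2$, $\xi\le(1-\rho)q$ and $n\ge2k\,(e/(1-\rho))^{\xi}$.*

**(iii) Escaping from an arbitrary support.** The evader *concedes* each route of the support with probability $\rho$ and tries to avoid all the others. As a heuristic, a straight barrier has $L$ crossing points, each defended by $\mu\approx k/(\gamma L)$ routes. About $L\rho^\mu$ of them are then open, and the evader can cross at all times if this number is much larger than $\ln T$.

A general patrol need not form a barrier. Its routes may travel in thick, shifting formations and chase the evader at the evader's own speed. The next proposition, which is our main technical step, shows that this does not change the threshold.

**Proposition 7.** *For every $\delta\in(0,1/2]$ there are $\eta>0$ and $L_0$ such that the following holds on the grid for all $L\ge L_0$ and all $T$. Let $\mu\ge1/2$ be real, $k\le(1-\delta)\gamma\mu(L-1)$ and $d=\lfloor(1+\delta)\mu\rfloor$. Then for every $\rho\in(0,1)$,*
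$$v_k^*\le\rho+T\exp\!\big(-\eta L\rho^{d}/\mu^3\big).$$
*If $d=0$, then $v_k^*=0$.*

The proof has a deterministic part and a random part. An isoperimetric argument produces a sequence of waypoints, with consecutive waypoints joined by many parallel lanes that each meet at most $d$ routes. After the random concessions, every consecutive pair is likely to keep an open lane.

## 5 Conclusion

On large grids with $T/L^2\to\infty$ and $\ln T=o(L)$, the value of a sparse patrol follows an explicit curve at the scale $L\ln(L/\ln T)$, and uniform strategies attain it. These results are asymptotic and assume unit rewards and free starting points. They do not conflict with the experiments of Afiouni et al., which use a small network and short horizons, but they limit extrapolation from them. We leave open the exact curves when $T=\Theta(L^2)$ or $\ln T=\Theta(L)$, and the effect of restricted starting points and unequal rewards.

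## Appendix

The proofs of Propositions 5–7 do not use Theorem 1 or Propositions 2–4.

### Remarks on Blocking

When building a sweep, we call its routes *walkers*. An edge is *blocked* during a step as follows.

- Under the arc rule, two walkers swap its endpoints.
- Under the edge rule, one walker traverses it in either direction.
- Under the vertex rule, one walker waits at an endpoint.

A loop is blocked by one waiting walker. Thus $\gamma$ walkers can keep an edge blocked indefinitely. A route that uses a blocked edge or loop at a step $t\ge2$ meets a walker at step $t-1$ or $t$. The sweeps we construct begin with one idle step, so $t\ge2$ is no restriction. We call a route *alive* if it has not yet met a walker.

### Proof of Theorem 1

Note that $\Lambda\to\infty$ and $L=e^{\Lambda}\ln T$.

*Upper bound.* Fix $\rho\in(e^{-\gamma/\kappa},1)$. Choose $\delta\in(0,1/2]$ with
$$a:=\frac{(1+\delta)\kappa\ln(1/\rho)}{(1-\delta)\gamma}<1.$$
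Apply Proposition 7 with $\mu=k/((1-\delta)\gamma(L-1))=\Theta(\Lambda)$. Then $\rho^d\ge e^{-(a+o(1))\Lambda}$, so
$$\eta L\rho^d/\mu^3\ge e^{(1-a-o(1))\Lambda}\ln T.$$
This eventually exceeds $2\ln T$, which gives $\limsup v_k^*\le\rho$.

*Lower bound.* Fix $\rho\in(0,e^{-\gamma/\kappa})$. Choose $\delta>0$ with $a:=\kappa\ln(1/\rho)/(\gamma+\delta)>1$. Apply Proposition 5 with $b$ a small constant multiple of $L$, and add idle walkers. This gives a sweep of size $q=\lfloor(\gamma+\delta)L\rfloor$ and round length $\tau=O(L)$. Use Proposition 6 with $\mu=\lfloor k/q\rfloor\to\infty$, so that
$$\beta=q\rho^\mu=e^{-(a-1+o(1))\Lambda}\ln T.$$

If $T\le L^3$, then $\beta=L^{-(a-1)+o(1)}$. Since $n/L\to\infty$ and $k=O(L\ln L)$, condition (a) holds for large $L$.

If $T>L^3$, then $\xi=o(\ln T)=o(L)$, and
$$2k\,(e/(1-\rho))^\xi\le T^{1/3+o(1)},\qquad n=\Omega(T^{2/3}).$$
Hence condition (b) holds for large $L$.

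In both cases $\bar v^*_{\mu q}>\rho$. Adding $k-\mu q<q$ arbitrary routes gives $\bar v_k^*\ge\rho\mu/(\mu+1)$, so $\liminf\bar v_k^*\ge\rho$.

Both limits follow. Taking $\kappa$ arbitrarily large gives $v^*\to1$. The formula for $k_\alpha$ follows because $v_k^*$ is non-decreasing in $k$. ∎

### Proof of Proposition 2

Fewer than $c$ routes never form a sweep. The evader can therefore avoid the $c-1$ most probable routes, or the whole support if it is smaller. The avoided routes have probability at least $\min\{1,(c-1)/k\}$, which proves the inequality.

Conversely, take a sweep of size $q\le k$ and round length $\tau$. Build $k$ routes in $\lceil ke^q\rceil$ rounds. In each round, every route independently picks a uniformly random walker of the sweep, travels to its start, and follows it. As in color-coding (Alon, Yuster and Zwick 1995), a fixed set of $q$ routes picks all $q$ walkers with probability $q!/q^q\ge e^{-q}$. The probability that some $q$-set fails in every round is at most $2^ke^{-k}<1$. In an outcome where no set fails, no evader avoids $q$ of the routes. Thus
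$$\bar v_k^*\ge1-(q-1)/k\qquad\text{whenever }T\ge\lceil ke^q\rceil\tau. \tag{1}$$
Taking $q=c$ gives equality for $k\ge c$. For $k<c$ both sides are zero.

On the grid, Proposition 7 with $\mu=1-\delta$ has $d=0$. It gives $v_k^*=0$ for all $T$ when $k\le(1-\delta)^2\gamma(L-1)$. A sweep of size $k$ would give $v_k^*\ge1/k$, so $c\ge(\gamma-o(1))L$.

Proposition 5 with $b=\lceil\sqrt L\rceil$ gives a sweep with $q=(\gamma+o(1))L$ and $\tau=O(L^{3/2})$. If $T\ge e^{3L}$ and $k/L\to\kappa\in(0,\infty)$, then (1) and the upper bound yield $v_k^*\to\max\{0,1-\gamma/\kappa\}$. Hence $v^*\to1$, and the formula for $k_\alpha$ follows. ∎

### Proof of Proposition 3

By Proposition 5 with $b=L$, there is an integer $C\ge1$ such that the grid has a sweep of size $q=CL$ and round length at most $\tau=CL$. Put
$$\alpha_0=\frac1{12C^2},\qquad \rho=\frac{\alpha_0T}{L^2},\qquad \mu=\Big\lceil\frac{2\ln q}{\ln(1/\rho)}\Big\rceil.$$
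In Proposition 6 we have $\beta\le\rho^{\mu/2}$ and $n\ge T/(2CL)>4\rho q$. Since $\rho\le1/e$,
$$(e/\rho)^{\rho k}\beta^n\le\rho^{\mu(n/2-2\rho q)}<1.$$
Therefore $v^*_{\mu q}>\rho$. A patrol route meets at most $T$ of the $L^2$ stationary routes, so $v^*\le T/L^2$. This proves the estimate of $v^*$ and the upper bound on $k_\alpha$.

For the lower bound, let $\rho'=\alpha\rho/3$. Then $\rho'=\Omega(1/L)$ and $\ln(1/\rho')=\Theta(\ln(2L^2/T))$. Apply Proposition 7 with $\delta=1/2$, probability $\rho'$, and
$$\mu'=\max\Big\{\frac12,\ \frac{\ln L}{3\ln(1/\rho')}\Big\}.$$
Here $(\rho')^d\ge L^{-1/2}$, so the error term is at most $L^2\exp(-\Omega(\sqrt L/\ln^3L))\le\rho'$ for large $L$. Thus $v_k^*\le2\rho'<\alpha v^*$ whenever $k\le\gamma\mu'(L-1)/2$. ∎

### Proof of Proposition 4

Lipton and Tarjan (1979) show that removing $O(\sqrt N)$ vertices splits any $N$-vertex planar graph into two parts of size at most $2N/3$ with no edges between them. List the removed vertices first, and then each part recursively. In the resulting order, every prefix has $O(\Delta\sqrt N)$ edges leaving it.

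We sweep along this order, keeping the edges that leave the current prefix blocked and all alive routes outside it. To add a vertex, free walkers travel to it and block its loop and its incident edges for one step. Walkers on edges leaving the new prefix then continue to block them, and the others are released. This is a sweep of size $q=O(\sqrt N)$ and round length $O(N^2)$.

Apply Proposition 6 with $\rho=\alpha$ and $\mu=\lceil\ln(3q)/\ln(1/\alpha)\rceil$. Then $\beta\le1/3$, $k=O(\sqrt N\ln N)$ and $n=\Omega(N)$. For large $N$ we have $n\ge k$, so condition (a) holds. ∎

### Proof of Proposition 5

Divide the grid into a $\lceil L/b\rceil\times\lceil L/b\rceil$ array of rectangular blocks with sides at most $b$. Process the vertical strips of blocks from left to right, and each strip from bottom to top. Let $D$ be the union of the finished blocks. We keep all edges leaving $D$ blocked and all alive routes outside $D$.

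Each row contains at most one horizontal edge leaving $D$. It is blocked by $\gamma$ walkers dedicated to that row, who start at the row's left end. At most $b$ vertical edges leave $D$, all entering the next block. They are blocked by members of a reserve of $O(b)$ walkers. The next block $B$ is processed in three stages.

1. Reserve walkers block all of the at most $4b$ edges leaving $B$. The dedicated walkers of the rows through $B$ then move to its right side and block the edges there, if there are any.
2. Two reserve teams of $O(b)$ walkers take turns *holding* the columns of $B$ from left to right. To hold a column is to block all loops and edges at its vertices. A team leaves column $i$ for column $i+2$ only after the other team has held column $i+1$ for one step.
3. The reserve keeps blocking the edges on top of $B$ and is otherwise released.

During stage 2 no alive route enters or leaves $B$. By induction on $i$, once column $i$ has been held for a step, every alive route in $B$ is strictly to its right. So none remains in $B$ at the end, and the invariant holds for $D\cup B$.

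Each handover takes $O(1)$ steps, so a block takes $O(b)$ steps. The reserve needs $O(b)$ steps between blocks of a strip and $O(L)$ steps between strips. The total, including the diameter, is $O(L^2/b)$. ∎

### Proof of Proposition 6

Split the $k$ routes into $\mu$ groups of size $q$. In each of $n$ rounds, independently choose a uniformly random bijection from each group to the walkers of the sweep. Each route travels to the start of its walker and follows it. After the last round, the routes wait.

Say that a round *excludes* a set $J$ of routes if no walker has all $\mu$ of its routes in $J$. An evader meets some walker in every round, so the set of routes it meets is excluded by no round. It therefore suffices to find an outcome in which every $J$ with $|J|\le\rho k$ is excluded by some round.

Fix such a $J$, and let $\rho_i$ be the fraction of group $i$ that lies in $J$. Then $\sum_i\rho_i\le\rho\mu$.

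(a) By the AM–GM inequality, a round fails to exclude $J$ with probability at most $q\prod_i\rho_i\le\beta$. The number of sets $J$ is at most
$$\rho^{-\rho k}(1+\rho)^k\le(e/\rho)^{\rho k}\le e^k.$$
A union bound finishes the proof.

(b) Number the groups so that $\rho_\mu\le\rho$. Let $X$ count the walkers whose routes from the first $\mu-1$ groups all lie in $J$. Then
$$\mathbb E X\le q\Big(\frac{\rho\mu}{\mu-1}\Big)^{\mu-1}\le eq\rho^{\mu-1}=\xi/2,$$
so $X\le\xi$ with probability at least $1/2$.

The last group has $a\ge(1-\rho)q\ge\xi$ routes outside $J$. Condition on the first $\mu-1$ bijections, with $X\le\xi$. The last group assigns routes outside $J$ to all $X$ of these walkers with probability
$$\binom aX\Big/\binom qX\ge\Big(\frac a{eq}\Big)^X\ge\Big(\frac{1-\rho}e\Big)^\xi .$$
So each round excludes $J$ with probability at least $\frac12((1-\rho)/e)^\xi$, and all rounds fail with probability at most $e^{-k}$. There are at most $2^k$ sets $J$. ∎

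### Proof of Proposition 7

Fix a strategy $x$ with at most $k$ routes in its support.

**Passing to a torus.** Let $M=2L-2$, and let $\mathbb T=\mathbb Z_M^2$ be the torus with loops. Applying $a\mapsto\min\{a,M-a\}$ in each coordinate *folds* torus routes onto grid routes.

Each route of the support has four mirror images in $\mathbb T$, obtained by changing the signs of its coordinates. We call these images *walkers*, and let them wait before time $0$ and after time $T$. Every single step of a torus route is a mirror image of its fold. Hence, if the fold of a torus route meets $p$, then the torus route meets one of the four walkers of $p$. The number $K\le4k$ of walkers satisfies
$$\frac K{\gamma\mu}\le2(1-\delta)M. \tag{2}$$

**Lemma 8.** *Fix a walk of even length $\ell$ in $\mathbb T$, run during a given time interval. Each walker meets at most $\ell/\gamma$ of its $M^2$ spatial translates.*

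*Proof.* Distinct translates always occupy distinct vertices and make the same move. In one step they therefore use distinct edges or loops and end at distinct vertices, so a walker meets at most one of them. Under the arc rule, translates met in two consecutive steps share the intermediate vertex, so they coincide. ∎

Let $U^{(s)}$ be the set of vertices within distance $s$ of $U\subseteq\mathbb T$, and let $B_i$ be the ball of radius $i$ about the origin. We use the theorem of Bollobás and Leader (1990): *for even $M$, if $|U|\ge|B_i|$, then $|U^{(s)}|\ge|B_{i+s}|$ for every integer $s\ge0$.*

**Lemma 9.** *Let $U\subseteq\mathbb T$, $D=\big||U|-M^2/2\big|$ and $s\ge1$. Then*
$$|U^{(s)}|-|U|\ge(s-1)\,(2M-10-4s-4D/M).$$

*Proof.* If $U=\emptyset$ or $U=\mathbb T$, the right side is at most zero. Otherwise choose $i$ with $|B_i|\le|U|<|B_{i+1}|$.

For $0\le l<M/2$ we have $|B_l|=2l^2+2l+1\le M(l+1)$. If $i\le M/2-2$, this gives $|U|\le M(i+2)$. If $i\ge M/2$, the complement of $B_i$ is a ball of radius $M-1-i$, which gives $|U|\ge Mi$. In every case $|i-M/2|\le D/M+2$.

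The sphere of radius $l$ has $4l$ vertices for $0<l<M/2$, has $2M-2$ for $l=M/2$, and has $4(M-l)$ for $M/2<l<M$. Thus it has at least $2M-2-4|l-M/2|$ vertices for every $l\ge0$. Now use $|U^{(s)}|-|U|\ge|B_{i+s}|-|B_{i+1}|$ and sum over $l=i+2,\dots,i+s$. ∎

**Quiet vertices and cheap hops.** Set
$$h=\lceil30/\delta\rceil,\qquad s=2\Big\lfloor\frac{\delta M}{400h}\Big\rfloor,\qquad r=\Big\lfloor\frac{\delta^2s}{128\mu}\Big\rfloor,\qquad R=\{-r,\dots,r\}^2 .$$
Then $s=\Theta_\delta(M)$ and $r\le s$. Let $t_j=j(s+4r)$. The *standard walk* of length $\ell$ and displacement $z\in\mathbb Z^2$, where $\|z\|_1\le\ell$, makes its horizontal moves, then its vertical moves, and then waits.

An offset $o\in R$ is *clear* for a vertex $u$ at time $t_j$ if no walker meets either of the following standard walks:

- the walk from $u+o$ to $u$ during $[t_j-2r,t_j]$;
- the walk from $u$ to $u+o$ during $[t_j,t_j+2r]$.

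The vertex $u$ is *quiet* at $t_j$ if at most $\delta|R|/8$ offsets are not clear for it. By Lemma 8 and (2), a fixed offset fails to be clear for at most $4rK/\gamma\le8\mu Mr$ vertices. The set $Z_j$ of vertices that are not quiet at $t_j$ therefore satisfies
$$|Z_j|\le64\mu Mr/\delta\le\delta Ms/2. \tag{3}$$

For $\|z\|_1\le s$, let $\lambda_{j,z}(u)$ count the walkers that meet the standard walk from $u-z$ to $u$ during $[t_j+2r,\,t_{j+1}-2r]$. Define
$$\bar\lambda_{j,z}(u)=\frac1{|R|}\sum_{o\in R}\lambda_{j,z}(u+o).$$
The *hop* from $(u-z,t_j)$ to $(u,t_{j+1})$ is *cheap* if both ends are quiet and $\bar\lambda_{j,z}(u)\le\mu$.

**Lemma 10.** *If $L$ is sufficiently large in terms of $\delta$, there are arbitrarily long chains of cheap hops starting at time $0$.*

*Proof.* Let $W_0$ be the set of vertices that are quiet at time $0$. Let $W_{j+1}$ be the set of endpoints of cheap hops from $W_j$. We claim that $|W_j|\ge M^2/2$ for all $j$. For $j=0$ this follows from (3).

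Suppose that $|W_j|\ge M^2/2>|W_{j+1}|$. Choose $W\subseteq W_j$ of size exactly $M^2/2$, write $W'=W_{j+1}$ and $Z=Z_{j+1}$, and drop the index $j$ from $\lambda$. By the definition of a cheap hop, for all $u$ and all $\|z\|_1\le s$,
$$\mathbf 1_W(u-z)-\mathbf 1_{W'}(u)\le\bar\lambda_z(u)/\mu+\mathbf 1_Z(u). \tag{4}$$
Let $Q=\{-hs,\dots,hs\}^2$ and $Q^+=\{-(h+3)s,\dots,(h+3)s\}^2$. Both boxes embed in $\mathbb T$, and $|Q^+|/|Q|\le(1+3/h)^2\le1+\delta/4$. Define the local density
$$F(u)=|W\cap(u+Q)|/|Q|.$$

*Step 1: $F$ is close to $\mathbf 1_W$.* Lemma 8 gives $\sum_u\bar\lambda_z(u)\le Ks/\gamma$. Summing (4) over $u$ and using (2) and (3), we obtain $|(W+z)\setminus W'|\le2Ms$. Since $|W'|<|W|$, it follows that $|(W+z)\triangle W'|\le4Ms$. Comparing with the case $z=0$ gives $|(W+z)\triangle W|\le8Ms$.

Every element of $Q$ is a sum of $2h$ vectors of $\ell_1$-norm at most $s$. Hence
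$$\sum_u|F(u)-\mathbf 1_W(u)|\le\frac1{|Q|}\sum_{g\in Q}|(W-g)\triangle W|\le16hMs. \tag{5}$$

*Step 2: an upper bound on the spread of $F$.* Let $\nu(u)$ count the walkers located in $u+Q^+$ at time $t_{j+1}-2r$. Then $\sum_u\nu(u)=K|Q^+|$.

A walker counted by $\lambda_z(w)$ is within distance $2s$ of $w$ at that time. If $w\in u+o+Q$ with $o\in R$, this walker is therefore counted by $\nu(u)$. Lemma 8 now gives
$$\sum_{g\in Q}\lambda_z(u+o+g)\le s\,\nu(u)/\gamma .$$
Averaging (4) over $u+Q$, we get
$$F(u-z)\le\frac{|W'\cap(u+Q)|}{|Q|}+\frac{s\,\nu(u)}{\gamma\mu|Q|}+\frac{|Z\cap(u+Q)|}{|Q|}.$$
The right side does not depend on $z$. We may thus maximize over $z$ separately at each $u$ before summing. By (2) and (3),
$$\sum_u\max_{\|z\|_1\le s}F(u-z)\le|W'|+2(1-\delta)\Big(1+\frac\delta4\Big)Ms+\frac{\delta Ms}2<\frac{M^2}2+(2-\delta)Ms. \tag{6}$$

*Step 3: a lower bound on the spread of $F$.* For $0<\theta<1$, let $U_\theta=\{u:F(u)>\theta\}$. The left side of (6) equals $\int_0^1|U_\theta^{(s)}|\,d\theta$, and $\int_0^1|U_\theta|\,d\theta=M^2/2$. By (5),
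$$\int_0^1\Big||U_\theta|-\frac{M^2}2\Big|\,d\theta\le\int_0^1|U_\theta\triangle W|\,d\theta=\sum_u|F(u)-\mathbf 1_W(u)|\le16hMs.$$
Integrate Lemma 9 over $\theta$ and use $hs\le\delta M/200$. The left side of (6) is then at least
$$\frac{M^2}2+(s-1)(2M-10-68hs)\ge\frac{M^2}2+(s-1)\big((2-0.34\,\delta)M-10\big).$$
This contradicts (6) once $M$, and hence $s$, is large in terms of $\delta$. ∎

**Lanes.** Fix a chain of at most $T$ cheap hops that covers the time interval $[0,T]$. Consider one of its hops, from $(u-z,t_j)$ to $(u,t_{j+1})$. Each offset $o\in R$ defines a *lane*
$$u-z\ \longrightarrow\ u-z+o\ \longrightarrow\ u+o\ \longrightarrow\ u,$$
made of standard walks of lengths $2r$, $s$ and $2r$. Call the lane *good* if $o$ is clear at both ends and $\lambda_{j,z}(u+o)\le(1+\delta)\mu$. By Markov's inequality, the fraction of good lanes is at least $\delta/(1+\delta)-\delta/4\ge\delta/4$.

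Say that a route of the support *touches* a lane if one of its four walkers meets the lane. A good lane is touched by at most $d\le2\mu$ routes. Meetings with good lanes occur only on their middle parts, which are distinct translates of one walk. By Lemma 8, each route therefore touches at most $4s$ good lanes.

Choosing greedily, we obtain a family of good lanes, no two of which are touched by the same route, of size at least
$$\frac{\delta|R|}{4(8\mu s+1)}\ge\frac{\eta L}{\mu^3}.$$
Here we used $|R|\ge(\delta^2s/(128\mu))^2$ and $s=\Theta_\delta(L)$, so $\eta>0$ depends only on $\delta$.

**Random concessions.** Concede each route of the support independently with probability $\rho$. A lane is *open* if every route touching it is conceded. The chosen lanes of one hop are open independently, each with probability at least $\rho^d$. By a union bound, the event $\mathcal E$ that some hop has no open lane satisfies
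$$\Pr[\mathcal E]\le T\exp(-\eta L\rho^d/\mu^3).$$

Outside $\mathcal E$, concatenate one open lane from each hop, stop at time $T$, and fold the result onto the grid. Within the support, this route meets only conceded routes. So in every outcome
$$\min_{p'}\sum_px(p)A_{pp'}\le\sum_{p\text{ conceded}}x(p)+\mathbf 1_{\mathcal E}.$$
Taking expectations proves the stated bound. If $d=0$, good lanes are touched by no route, and concatenating them gives an evader who avoids the whole support. ∎
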